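# Higher-order Derivatives of Weighted Finite-state Machines in Constant Amortized Time per Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivatives of the normalization constant of a weighted finite-state machine encode the moments of its distribution over trajectories. For a machine with $N$ states and $A$ symbols, Zmigrod, Vieira and Cotterell (2021) compute all derivatives of order $m$ in $O(N^3+m\,m!\,A^mN^{2m})$ time. We determine the arithmetic complexity of this problem up to absolute constants, for all $m,N\ge2$. We assume exact unit-cost arithmetic and a transition matrix of spectral radius below one. The derivative tensor has $M=\binom{N^2+m-1}{m}$ distinct entries, and we compute all of them in $O(AN^2+M)$ time. We also find the exact dimension $H$ of the span of the entries, which is a vanishing fraction of $M$ as $\min(m,N)$ grows. Our algorithm uses only $O(H)$ nonscalar multiplications and divisions. Both bounds are optimal among straight-line programs. The upper bounds extend to the logarithm of a positive normalization constant.

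## 1 Introduction

Weighted finite-state machines (WFSMs) underlie models for speech recognition (Mohri et al., 2002), transliteration (Knight and Graehl, 1998) and sequence labeling (Lafferty et al., 2001). Much of inference in these models comes down to differentiating the normalization constant $Z$. First derivatives give expected counts, second derivatives give covariances (Li and Eisner, 2009), and higher derivatives give higher moments.

Zmigrod et al. (2021) showed how to compute the order-$m$ derivative tensor $\nabla^mZ$ of a cyclic WFSM in $O(N^3+m\,m!\,A^mN^{2m})$ time. This is optimal for the Hessian, but the cost of each entry grows factorially with $m$. We are not aware of a later improvement. Recent work on differentiating automata concerns gradients (Ondel Yang et al., 2026). The cost per entry also looks hard to avoid, because one entry is a weighted count of Hamiltonian paths on $m$ vertices. Even recent algorithms for Hamiltonian counting problems take exponential time (Fan and Kang, 2026).

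We show that this cost disappears when the entries are computed together. Throughout, $m,N\ge2$ and

$$
t=\min(m,N),\qquad M=\binom{N^2+m-1}{m},\qquad H=\sum_{b=0}^{t-1}\binom{N+m-1-b}{m}^2\binom{m-1}{b}^2 .
$$

In the setting of §2 (exact unit-cost arithmetic, spectral radius below one), we prove the following. All hidden constants are independent of $A$, $N$ and $m$.

1. The $M$ distinct entries of $\nabla^mZ$ can be computed in $O(AN^2+M)$ time, which is the size of the input plus the size of the output (Theorem 3). In the uncompressed layout of Zmigrod et al., the time is $O(A^mN^{2m})$ (Corollary 1).
2. The same algorithm uses $O(H)$ nonscalar multiplications and divisions, where $H\le 2^{O(t)}M/t!$. For fixed $N$, the number $H$ grows like $m^{2N-2}$, whereas $M$ grows like $m^{N^2-1}$.
3. Every straight-line program for the problem needs $\Omega(AN^2+M)$ operations, at least $H$ of them nonscalar (Theorem 4).
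4. The upper bounds also hold for $\nabla^m\log Z$ when $Z>0$ (Theorem 5).

The algorithm rests on a sixteen-term linear identity between entries that does not involve the weights of the machine. As $t$ grows, it produces almost every entry from earlier ones with 14 additions and subtractions. The other entries are rare enough to be evaluated by a formula of cost $2^{O(t)}$.

Several ingredients are classical. That formula is a version of the determinant–permanent formula of Goulden and Jackson (1981), with repeated states collected. Brand and Pratt (2020) also use linear combinations of minors to compute derivatives. The closest precedent for our dimension count is Raz and Spieker (1995). They used hook characters to show that the $m!\times m!$ matrix recording which pairs of bipartite perfect matchings form a Hamiltonian cycle has rank $\binom{2m-2}{m-1}$. Our identity is a Young symmetrizer of shape $(2,2)$, used as a rewriting rule in the spirit of straightening for determinantal ideals (De Concini et al., 1980; Sturmfels, 1990). Our contribution is the resulting algorithm and the proof that it is optimal uniformly in $m$ and $N$.

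## 2 Weighted Finite-State Machines

We recall the setting of Zmigrod et al. (2021) and fix the cost model.

**Definition 1.** A **weighted finite-state machine** with $N$ states and $A$ symbols consists of start and end weights $\alpha,\omega\in\mathbb R_{\ge0}^N$ and a matrix $W^{(a)}\in\mathbb R_{\ge0}^{N\times N}$ for each symbol $a$. We count $\varepsilon$ among the symbols. We assume that $W=\sum_aW^{(a)}$ has spectral radius less than one.

**Definition 2.** A **trajectory** from $i$ to $\ell$ is a sequence of consecutive transitions leading from state $i$ to state $\ell$. Its **weight** is $\alpha_i\omega_\ell$ times the product of its transition weights. The **normalization constant** $Z$ is the total weight of all trajectories. If $Z>0$, the **probability** of a trajectory is its weight divided by $Z$.

Put

$$
G=\sum_{k\ge0}W^k=(\mathrm{Id}-W)^{-1},\qquad s^\top=\alpha^\top G,\qquad e=G\omega .
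$$

Then $Z=Z(W)=\alpha^\top G\omega$.

**Theorem 1** (Zmigrod et al., 2021, Theorem 2)**.**

$$
\frac{\partial^mZ}{\partial W^{(a_1)}_{i_1j_1}\cdots\partial W^{(a_m)}_{i_mj_m}}
=\sum_{\pi\in S_m}s_{i_{\pi(1)}}\,G_{j_{\pi(1)}i_{\pi(2)}}\cdots G_{j_{\pi(m-1)}i_{\pi(m)}}\,e_{j_{\pi(m)}}. \tag{1}
$$

**Tuples versus Count Matrices.** The value (1) depends neither on the symbols nor on the order of the transitions. It is determined by the **count matrix** $\mu\in\mathbb N^{N\times N}$, where $\mu_{ij}$ is the number of transitions from $i$ to $j$ in the tuple. We write it as $\partial^\mu Z$. The **total** of $\mu$ is the sum of its entries. Its **margins** $(r,c)$ are its vectors of row sums and column sums.

There are $B(x,d)=\binom{x+d-1}{d}$ vectors of total $d$ in $\mathbb N^x$, with $B(0,0)=1$. So there are $M=B(N^2,m)$ count matrices of total $m$. We read them row by row, order them lexicographically, and write $\operatorname{pos}(\mu)$ for the position of $\mu$. Our task is to fill the array of the values $\partial^\mu Z$ in this order.

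We write $E_{ij}$ for a matrix unit, $\delta_i$ for a unit vector, and $\delta_I=\sum_{i\in I}\delta_i$. The submatrix of $X$ on rows $I$ and columns $J$ is $X_{I,J}$.

**Cost Model.** Exact real operations and operations on array indices take unit time. Our running times include all index computations. An operation is **nonscalar** if it multiplies two values that depend on the weights, or divides by such a value. Our lower bounds concern **straight-line programs**. These are fixed sequences of operations $+,-,\times,\div$, with arbitrary real constants, that compute the outputs as rational functions of the weights.

## 3 Computing Derivatives of Any Order

We first describe what existing techniques give once the tensor is stored by count matrices. We then present our algorithm and show that it is optimal.

### 3.1 An $O(m\,m!)$ Cost per Entry with Permutation Sums

Evaluating (1) once per count matrix costs $O(m\,m!)$ per entry. The subset recurrence of Bellman (1962) and Held and Karp (1962) lowers this to $O(m^22^m)$. Neither method shares work between entries.

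### 3.2 An $\Omega(\min(m,N^2))$ Cost per Entry with Taylor Arithmetic

Work can be shared by propagating Taylor coefficients. Let $v_\nu$ be the coefficient of $X^\nu=\prod X_{ij}^{\nu_{ij}}$ in the row vector $s^\top(XG)^k$, where $k$ is the total of $\nu$. These vectors can be computed for increasing $k$. With $\mu!=\prod\mu_{ij}!$, we then have

$$
\partial^\mu Z=\mu!\sum_{(i,j):\,\mu_{ij}>0}(v_{\mu-E_{ij}})_i\,e_j .
$$

These last sums alone contain $N^2B(N^2,m-1)=\Theta(\min(m,N^2)\,M)$ terms.

General-purpose methods also have a growing overhead. Griewank et al. (2000) propagate one univariate series of degree $m$ per entry. Fast multivariate series multiplication (Lecerf and Schost, 2003) is linear in the number of coefficients only up to logarithmic factors.

### 3.3 Our Optimal $O(AN^2+M)$ Algorithm

We work with functions of the form

$$
f(X)=\frac{\sum_{I,J}C_{I,J}\det X_{I,J}}{\det(\mathrm{Id}-GX)}, \tag{2}
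$$

where $I,J$ range over nonempty subsets of $[N]$ of equal size.

**Lemma 1.** *The function $Z(W+X)-Z(W)$ has the form (2), with*

$$
C_{I,J}=(-1)^{|I|}\big(\det(G-es^\top)_{J,I}-\det G_{J,I}\big).
$$

*Proof.* We have $(\mathrm{Id}-W-X)^{-1}=G+GX(\mathrm{Id}-GX)^{-1}G$. Together with the matrix determinant lemma, this gives

$$
Z(W+X)-Z(W)=s^\top X(\mathrm{Id}-GX)^{-1}e=\frac{\det(\mathrm{Id}-(G-es^\top)X)}{\det(\mathrm{Id}-GX)}-1. \tag{3}
$$

For every matrix $U$, the Cauchy–Binet formula gives

$$
\det(\mathrm{Id}-UX)=1+\sum_{I,J}(-1)^{|I|}\det U_{J,I}\det X_{I,J}. \tag{4}
$$

Apply (4) to $U=G-es^\top$ and to $U=G$. ∎

Let $r,c\in\mathbb N^N$ have equal totals. Define $\Pi(r,c)$ as the permanent of the matrix obtained from $G$ by taking $c_j$ copies of each row $j$ and $r_i$ copies of each column $i$. We set $\Pi(0,0)=1$.

**Theorem 2.** *Let $f$ have the form (2), with any real $G$ and $C_{I,J}$. If $\mu$ has margins $(r,c)$, then*

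$$
\partial^\mu f(0)=\sum_{I,J}C_{I,J}\,\Pi(r-\delta_I,c-\delta_J)\,\det\mu_{I,J}. \tag{5}
$$

*The sum is over nonempty $I\subseteq\operatorname{supp}r$ and $J\subseteq\operatorname{supp}c$ of equal size.*

*Proof.* See App. A.1. ∎

For $\mu$ of total $m$, the sum has at most $4^t$ terms. Moreover, once the margins are fixed, the derivative is a fixed linear combination of the minors *of the count matrix*. This forces linear relations between entries.

**Definition 3.** A **diagonal** of length $k$ in $\mu$ is a sequence of nonzero cells $(i_1,j_1),\dots,(i_k,j_k)$ with $i_1<\dots<i_k$ and $j_1<\dots<j_k$. Given a diagonal of length four and $\sigma\in S_4$, let

$$
\mu^\sigma=\mu+\sum_{a=1}^4\big(E_{i_aj_{\sigma(a)}}-E_{i_aj_a}\big).
$$

We use two sets of permutations, written in one-line notation:

$$
\begin{aligned}
\Sigma_+&=\{1234,\ 2134,\ 1243,\ 2143,\ 3412,\ 4312,\ 3421,\ 4321\},\\
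\Sigma_-&=\{3214,\ 2314,\ 3241,\ 2341,\ 1432,\ 4132,\ 1423,\ 4123\}.
\end{aligned}
$$

**Lemma 2.** *For every $f$ of the form (2) and every diagonal of length four in $\mu$,*

$$
\sum_{\sigma\in\Sigma_+}\partial^{\mu^\sigma}f(0)=\sum_{\sigma\in\Sigma_-}\partial^{\mu^\sigma}f(0). \tag{6}
$$

*Proof.* All the matrices $\mu^\sigma$ have the same margins. By Theorem 2, it suffices to prove the identity with $\det(\mu^\sigma)_{I,J}$ in place of the derivative.

The matrix $\mu^\sigma$ is a fixed matrix plus an embedded $4\times4$ permutation matrix. Expanding the determinant of a sum writes $\det(\mu^\sigma)_{I,J}$ as a linear combination of the minors of that permutation matrix, including the empty minor. The coefficients do not depend on $\sigma$. These minors are the matrix entries of $\sigma$ acting on the exterior algebra generated by $x_1,\dots,x_4$, where $\sigma x_a=x_{\sigma(a)}$. So it suffices to show that

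$$
\sum_{\sigma\in\Sigma_+}\sigma-\sum_{\sigma\in\Sigma_-}\sigma
=\underbrace{(1-(13))(1-(24))}_{Y_-}\ \underbrace{(1+(12))(1+(34))}_{Y_+}
$$

acts as zero on this algebra.

Take $x_1\pm x_2$ and $x_3\pm x_4$ as generators. The operator $Y_+$ kills every monomial that contains $x_1-x_2$ or $x_3-x_4$. Its image is therefore spanned by

$$
1,\qquad x_1+x_2,\qquad x_3+x_4,\qquad (x_1+x_2)\wedge(x_3+x_4).
$$

The two factors of $Y_-$ commute, so $Y_-$ kills everything fixed by $(13)$ or by $(24)$. This includes $1$, each $x_a$, $x_1\wedge x_3$ and $x_2\wedge x_4$. Finally,

$$
Y_-(x_1\wedge x_4+x_2\wedge x_3)=(x_1-x_3)\wedge(x_4-x_2)+(x_2-x_4)\wedge(x_3-x_1)=0.\qquad\blacksquare
$$

Few matrices lack long diagonals. Let $Q$ be the number of count matrices of total $m$ with no diagonal of length *five*. The extra unit of length will pay for our index computations.

**Lemma 3.** $Q\le 6912^{\,t}M/t!$.

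*Proof.* See App. A.2. ∎

The weights enter (5) only through the products $C_{I,J}\Pi(r',c')$. Here $|I|=|J|=k$ with $1\le k\le t$, and $r',c'$ have total $m-k$. We store these products in a table of size

$$
K=\sum_{k=1}^t\binom Nk^2B(N,m-k)^2 .
$$

**Lemma 4.** *We have $H\le K\le\min(4H,\,4^tQ)$. For the coefficients of Lemma 1, the table can be filled in $O(AN^2)+t^{O(1)}K$ time and $O(K)$ space, with $O(K)$ nonscalar operations. A lookup takes $t^{O(1)}$ time.*

*Proof.* See App. A.3. ∎

Figure 1 gives the algorithm. Count matrices are stored as sorted lists of their nonzero cells. App. A.3 shows how to compute positions and successors in time linear in the length of such a list.

```text
def F_m(α, {W^(a)}, ω):
 1  compute W, G, s, e and the table of Lemma 4
 2  μ ← m·E_NN                                    ▷ first count matrix
 3  while μ is defined:                           ▷ at most Q rounds
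 4    if μ has no diagonal of length four:
 5      T[pos(μ)] ← right-hand side of (5)        ▷ 2^O(t)
 6    else:
 7      pick such a diagonal with its last row i as small as possible
 8      d ← total of μ below row i
 9      p_σ ← pos(μ^σ) for each σ in Σ+ ∪ Σ−      ▷ t^O(1)
10      for x = 0, …, B((N−i)N, d) − 1:           ▷ 14 real operations each
          T[p_id + x] ←  sum of T[p_σ + x] over σ in Σ−
                       − sum of T[p_σ + x] over σ in Σ+ \ {id}
11      move the d units below row i to cell (i+1, 1)
12    μ ← successor of μ, if there is one
13  return T
```

*Figure 1: Algorithm $\mathtt F_m$.*

**Theorem 3.** *For $m,N\ge2$, algorithm $\mathtt F_m$ computes all $M$ derivatives $\partial^\mu Z$ of order $m$ in $O(AN^2+M)$ time and $O(M)$ space beyond the input. It performs at most*

$$
14M+O(AN^2)+2^{O(t)}M/t!
$$

*real operations. Only $O(H)$ of them are nonscalar, and $H\le2^{O(t)}M/t!$.*

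*Proof.* We divide the count matrices of total $m$ into **blocks**. A matrix with no diagonal of length four is a block by itself. For any other $\mu$, let $i$ be least such that rows $1,\dots,i$ contain such a diagonal. The block of $\mu$ consists of all matrices that agree with $\mu$ on these rows.

All members of such a block have the same $i$, so the blocks form a partition. Each block is an interval of the lexicographic order. If $d$ is the total below row $i$, the block has $B((N-i)N,d)$ members, and its last member has all $d$ units in cell $(i+1,1)$. When $i=N$, we have $d=0$ and there is nothing to move. It follows that each round of the while loop starts at the first member of a block and handles exactly that block.

*Correctness.* Line 5 is correct by Lemma 1 and Theorem 2. For line 10, let $\sigma\ne\mathrm{id}$, and let $a$ be least with $\sigma(a)\ne a$. Then $\sigma(a)>a$. Hence the first cell where $\mu^\sigma$ and $\mu$ differ is $(i_a,j_a)$, and $\mu^\sigma$ is smaller there.

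The matrices that agree with $\mu^\sigma$ on rows $1,\dots,i$ therefore form an interval that has already been filled. This interval starts at $\mu^\sigma$. It runs through the same lower rows, in the same order, as the current block. So if $\nu$ is at position $p_{\mathrm{id}}+x$, then $\nu^\sigma$ is at position $p_\sigma+x$. Line 10 is identity (6) for $\nu$.

*Number of blocks.* The last member of a block has no diagonal of length five. This is clear for blocks of the first kind. In a block of the second kind, the rows above $i$ have no diagonal of length four, and row $i$ adds at most one cell to any diagonal. The cell $(i+1,1)$ lies in the first column and has only zero rows below it, so it is on no diagonal of length two. There are thus at most $Q$ blocks.

*Cost.* A count matrix has at most $\min(m,N^2)\le t^2$ nonzero cells, so diagonals can be found by trying all quadruples of cells. Apart from lines 5 and 10, a round takes $t^{O(1)}$ time. Line 5 takes $4^tt^{O(1)}$ time. It uses no nonscalar operation, since $\det\mu_{I,J}$ does not depend on the weights. Over the whole run, line 10 takes $O(M)$ time and at most $14M$ additions and subtractions.

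By Lemmas 3 and 4, everything except line 10 takes time

$$
O(AN^2)+2^{O(t)}Q\ \le\ O(AN^2)+2^{O(t)}M/t!\,.
$$

The factor $2^{O(t)}/t!$ is bounded by an absolute constant, which gives the time bound. The remaining claims follow from $H\le K\le\min(4H,4^tQ)$. ∎

**Corollary 1.** *For $m,N\ge2$, the uncompressed tensor $\nabla^mZ$ can be written out in $O(A^mN^{2m})$ time, with an absolute constant.*

*Proof.* See App. A.4. ∎

This removes the factor $m\,m!$ from Theorem 3 of Zmigrod et al. (2021). The corollary is much weaker than our Theorem 3: the uncompressed tensor is so redundant that it could also absorb the cost of the subset recurrence in §3.1. Theorem 3 leaves no such slack.

**Theorem 4.** *Let $m,N\ge2$. As functions of the weights, the $M$ derivatives $\partial^\mu Z$ of order $m$ are pairwise distinct and span a space of dimension exactly $H$. Every straight-line program that computes them performs at least $\max(M,AN^2/2)$ operations, of which at least $H$ are nonscalar.*

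*Proof.* See App. A.5. ∎

Algorithm $\mathtt F_m$ never branches on the weights. It is thus a straight-line program that meets both lower bounds at once, up to absolute constants.

## 4 Higher-Order Expectations

Suppose $Z>0$, and let $n_{ij}$ be the number of transitions from $i$ to $j$ in a random trajectory. Write $\circ$ for the entrywise product. For a matrix $z$ near zero,

$$
\mathbb E\Big[\prod_{i,j}(1+z_{ij})^{n_{ij}}\Big]=\frac{Z(W+W\circ z)}{Z(W)} .
$$

The derivatives of this function at zero are the **factorial moments**

$$
\mathbb E\Big[\prod_{i,j}n_{ij}(n_{ij}-1)\cdots(n_{ij}-\mu_{ij}+1)\Big]=\frac{W^\mu\,\partial^\mu Z}{Z},
\qquad W^\mu=\prod_{i,j}W_{ij}^{\mu_{ij}} .
$$

The derivatives of its logarithm are the **factorial cumulants** $W^\mu\,\partial^\mu\log Z$. The usual formula for a cumulant in terms of moments is a sum over set partitions. Our algorithm does not need that conversion.

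**Theorem 5.** *For $m,N\ge2$ and $Z>0$, all $M$ derivatives $\partial^\mu\log Z$ of order $m$ can be computed in $O(AN^2+M)$ time and $O(M)$ space beyond the input, with $O(H)$ nonscalar operations.*

*Proof.* See App. A.6. ∎

**Corollary 2.** *Under the same assumptions, all factorial moments and factorial cumulants of order $m$ of the counts $n_{ij}$ can be computed in $O(AN^2+M)$ time.*

*Proof.* It remains to list the monomials $W^\mu$. Tabulate the powers $W_{ij}^k$ for $k\le m$. This takes $O(N^2m)$ time, which is $O(M)$ because $M\ge(N^2-1)m$. Keep the prefix products along the list that represents $\mu$. A successor step changes only $O(1)$ items at the end of this list (App. A.3), so each monomial costs $O(1)$. ∎

## 5 Conclusion

For $m,N\ge2$, the distinct order-$m$ derivatives of a WFSM have straight-line complexity $\Theta(AN^2+M)$ and nonscalar complexity $\Theta(H)$. One algorithm attains both bounds, with constant amortized time per entry including indexing.

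These results are theoretical. The absolute constant given by our analysis is very large, although the number of real operations per entry is at most $14+o(1)$ as $t\to\infty$ once $W$ has been formed. The method relies on cancellation, so we make no claim about floating-point stability or general semirings. It also differentiates with respect to all pairs of states. We leave open whether constant amortized time is possible for a prescribed sparse set of transitions.

## A Proofs

### A.1 Proof of Theorem 2

Let $g(X)=1/\det(\mathrm{Id}-GX)$. We first show that $\partial^\nu g(0)=\Pi(r',c')$ whenever $\nu$ has margins $(r',c')$.

Write $\nu=\sum_{a=1}^dE_{i_aj_a}$ and substitute $X=\sum_az_aE_{i_aj_a}$. Then $\partial^\nu g(0)$ is the coefficient of $z_1\cdots z_d$ in $g(X)$. Let $V$ be the $d\times d$ matrix with $V_{ab}=G_{j_ai_b}$. Sylvester's determinant identity gives

$$
\det(\mathrm{Id}-GX)=\det(\mathrm{Id}-\operatorname{diag}(z)V).
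$$

By the master theorem of MacMahon (1915), the coefficient of $z_1\cdots z_d$ in the reciprocal of the right-hand side is $\operatorname{per}V=\Pi(r',c')$.

Next, the Leibniz rule gives

$$
\partial^\mu\big(\det X_{I,J}\cdot g\big)(0)=\sum_{\kappa\le\mu}\ \prod_{i,j}\binom{\mu_{ij}}{\kappa_{ij}}\ \big(\partial^\kappa\det X_{I,J}\big)(0)\ \partial^{\mu-\kappa}g(0).
$$

The derivative of the minor vanishes at zero unless $\kappa$ is the 0/1 matrix of a bijection $\beta:I\to J$, and then it equals $\operatorname{sgn}\beta$. The sum is therefore zero unless $I\subseteq\operatorname{supp}r$ and $J\subseteq\operatorname{supp}c$.

For such a $\kappa$, the product of binomial coefficients is $\prod_{i\in I}\mu_{i\beta(i)}$. This product vanishes when $\kappa\not\le\mu$, so we may sum over all $\beta$. The last factor is $\Pi(r-\delta_I,c-\delta_J)$, whatever $\beta$ is. The sum is thus $\Pi(r-\delta_I,c-\delta_J)\det\mu_{I,J}$. Multiplying by $C_{I,J}$ and summing over $I,J$ gives (5). ∎

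### A.2 Proof of Lemma 3

For $t<8$, the claim follows from $Q\le M$. Assume $t\ge8$, so that $8t\le N^2$.

Let $\mu$ have no diagonal of length five. Its nonzero cells lie in some $t\times t$ subgrid, and there are $\binom Nt^2$ such subgrids. As in Mirsky (1971), label each nonzero cell with the length of the longest diagonal ending there. There are at most four labels, and two cells with the same label never form a diagonal.

List the cells of one label by increasing row, and within a row by decreasing column. Along this list, rows weakly increase and columns weakly decrease. The cells therefore lie on a lattice path from the top right corner of the subgrid to its bottom left corner. There are at most $4^t$ such paths, each with $2t-1$ cells. The support of $\mu$ lies in a union of four paths, so

$$
Q\le\binom Nt^2\,256^t\,B(8t,m).
$$

Furthermore,

$$
\frac{B(8t,m)}{M}=\prod_{l=0}^{m-1}\frac{8t+l}{N^2+l}\le\Big(\frac{9t}{N^2}\Big)^t ,
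$$

because every factor is at most one and each of the first $t$ factors is at most $9t/N^2$. Using $\binom Nt\le N^t/t!$ and $t^t\le3^t\,t!$, we obtain

$$
\frac QM\le\frac{(2304\,t)^t}{(t!)^2}\le\frac{6912^t}{t!}.\qquad\blacksquare
$$

### A.3 Indexing and Proof of Lemma 4

**Indexing.** Tabulate $B(x,d)$ for $x\le N^2$ and $d\le m$ by Pascal's rule. This takes $O(N^2m)$ time, and all values are at most $M$.

For $v\in\mathbb N^x$, put $d_z=v_z+\dots+v_x$. Among the vectors with the same total, the lexicographic position of $v$, counted from zero, is

$$
\operatorname{pos}(v)=\sum_{z:\,v_z>0}\big(B(x-z+1,d_z)-B(x-z+1,d_z-v_z)\big).
$$

Indeed, the term for $z$ counts the vectors that agree with $v$ before coordinate $z$ and are smaller there.

To find the successor of $v\neq0$, let $z$ be its last nonzero coordinate and let $u=v_z$. If $z=1$, there is no successor. Otherwise, set $v_z$ to zero, increase $v_{z-1}$ by one, and then set $v_x=u-1$. This changes $O(1)$ items at the end of the list of nonzero coordinates.

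We address a $k$-subset $\{i_1<\dots<i_k\}$ by the usual index $\sum_l\binom{i_l-1}{l}$. All vectors and subsets below have $O(t)$ nonzero coordinates or elements. Each lookup or enumeration step therefore takes $t^{O(1)}$ time.

**Size of the table.** Let $h_b=\binom{N+m-1-b}{m}\binom{m-1}{b}$, so that $H=\sum_{b<t}h_b^2$ and $h_t=0$. Put $q_k=\binom NkB(N,m-k)$ for $1\le k\le t$. Cancelling factorials gives

$$
h_{k-1}=q_k\,\frac{k(N+m-k)}{mN},\qquad h_k=q_k\,\frac{(N-k)(m-k)}{mN}.
$$

Hence $q_k=h_{k-1}+h_k$. Since $K=\sum_kq_k^2$, we get $H\le K\le4H$.

The map $(I,J,r',c')\mapsto(r'+\delta_I,\,c'+\delta_J)$ is at most $4^t$-to-one, because a vector of total $m$ in $\mathbb N^N$ has at most $t$ nonzero coordinates. Every pair $(r,c)$ of total $m$ is the pair of margins of a matrix with no diagonal of length two. To construct it, match the $m$ sources in weakly increasing order with the $m$ targets in weakly decreasing order. There are thus at most $Q$ pairs, and $K\le4^tQ$.

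**Filling the table.** Let $L=B(N,m-1)$. Since $m,N\ge2$, we have $L\ge\max(N,m)$. The term $k=1$ gives $K\ge N^2L^2$. In particular, $N^3$ and $N^2m$ are $O(K)$.

Forming $W$ takes $O(AN^2)$ additions, and computing $G,s,e$ takes $O(N^3)$ operations. Gaussian elimination needs no pivoting here. Every principal submatrix of the nonnegative matrix $W$ has spectral radius below one, so the leading principal minors of $\mathrm{Id}-W$ are nonzero.

*Minors.* Compute the minors of $G$ and $G-es^\top$ of sizes $k=1,\dots,t$ by Laplace expansion from the previous size. This takes $O\big(\sum_kk\binom Nk^2\big)$ real operations. For $k<m$ we have $\binom Nk\le L$, so these terms sum to at most $t^2L^2\le K$. If the term $k=m$ occurs, it is also at most $K$, because $m\binom Nm\le N\binom N{m-1}\le NL$.

*Permanents.* We need $\Pi(r,c)$ for the $t$ totals $d=m-t,\dots,m-1$. Each total has at most $L^2$ pairs $(r,c)$. We process them in lexicographic order, first by $r$ and then by $c$.

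If $r=d\,\delta_N$, then $\Pi(r,c)=d!\prod_jG_{jN}^{c_j}$. This takes $O(t)$ operations, after powers and factorials have been tabulated in $O(Nm)$ operations.

Otherwise, choose $a<N$ with $r_a>0$, and put $c^+=c+\delta_N$. Expand the permanent $\Pi(r+\delta_N,c^+)$ once along a copy of column $N$ and once along a copy of column $a$. Equating the two expansions gives

$$
\sum_{j:\,c_j^+>0}c^+_j\,G_{jN}\,\Pi(r,\,c^+-\delta_j)=\sum_{j:\,c_j^+>0}c^+_j\,G_{ja}\,\Pi(r+\delta_N-\delta_a,\,c^+-\delta_j).
$$

The term $j=N$ on the left is $(c_N+1)G_{NN}\Pi(r,c)$. Every other term involves an earlier pair of the same total. Since $G=\sum_kW^k$ has $G_{NN}\ge1$, we can solve for $\Pi(r,c)$ in $O(t)$ operations. All the permanents together take $O(t^2L^2)=O(K)$ real operations.

*Products.* Each table entry takes one more multiplication. After forming $W$, we have used $O(K)$ real operations and $O(K)$ space. Indexing multiplies the time by at most $t^{O(1)}$. ∎

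### A.4 Proof of Corollary 1

Let $n=N^2\ge4$. We have

$$
\frac{B(n,k)}{n^k}=\prod_{l=1}^k\frac{n+l-1}{l\,n}\le(3/4)^{k-1},
$$

since each factor with $l\ge2$ is at most $1/l+1/n\le3/4$. In particular $M\le n^m$, so running $\mathtt F_m$ is within the claimed bound.

For each $k<m$, each count matrix $\nu$ of total $k$ and each cell $(i,j)$, store $\operatorname{pos}(\nu+E_{ij})$ under the index $(k,\operatorname{pos}(\nu),i,j)$. By App. A.3, this takes time

$$
O\Big(\sum_{k<m}(k+1)\,n\,B(n,k)\Big)=O(n^m).
$$

Now traverse the tree of all tuples of at most $m$ transitions, carrying the position of the current count matrix. The tree has $O((An)^m)$ nodes, and each costs one lookup. At each leaf, copy the corresponding entry of the output of $\mathtt F_m$. ∎

### A.5 Proof of Theorem 4

Let $T_\mu(G,s,e)$ be the polynomial on the right of (1). The map $(W,\alpha,\omega)\mapsto(G,s,e)$ has a continuous inverse, so the triples that arise from machines contain a nonempty open set. A linear relation among the $\partial^\mu Z$ therefore holds for all machines exactly when it holds among the polynomials $T_\mu$.

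**Distinctness.** Let $\mu$ have margins $(r,c)$. At the point where all entries of $G,s,e$ equal one,

$$
\frac{\partial T_\mu}{\partial s_i}=(m-1)!\,r_i,\qquad
\frac{\partial T_\mu}{\partial e_j}=(m-1)!\,c_j,\qquad
\frac{\partial T_\mu}{\partial G_{ji}}=(m-1)!\,(r_ic_j-\mu_{ij}).
$$

For the last equation, there are $r_ic_j-\mu_{ij}$ ordered pairs $a\ne b$ with $j_a=j$ and $i_b=i$. Each pair is consecutive in $(m-1)!$ orderings. Thus $T_\mu$ determines $\mu$.

**Dimension.** The $T_\mu$ have integer coefficients, so we may work over $\mathbb C$. By (3),

$$
\phi_{G,s,e}(X):=s^\top X(GX)^{m-1}e=\sum_\mu T_\mu(G,s,e)\,\frac{X^\mu}{\mu!}.
$$

Since row rank equals column rank, the span of the $T_\mu$ has the same dimension as the span of the polynomials $\phi_{G,s,e}$.

The latter span equals that of the polynomials $\psi_G(X)=\operatorname{tr}((GX)^m)$. This follows from

$$
\psi_G=\sum_i\phi_{G,\,G^\top\delta_i,\,\delta_i},\qquad
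m\,\phi_{G,s,e}=\frac{d}{dz}\,\psi_{G+zes^\top}\Big|_{z=0},
$$

because the derivative of a polynomial in $z$ is a linear combination of finitely many of its values.

We use three classical facts. The first two are in Macdonald (1995, Chapter I and its Appendix A). The third is the Frobenius–Schur theorem (Curtis and Reiner, 1962, §27).

1. For $0\le b<t$, the hook partition $(m-b,1^b)$ indexes an irreducible polynomial representation $\rho_b$ of $\mathrm{GL}_N(\mathbb C)$. It has dimension $h_b=\binom{N+m-1-b}{m}\binom{m-1}{b}$, and these representations are pairwise inequivalent.
2. For every $N\times N$ matrix $Y$, we have $\operatorname{tr}(Y^m)=\sum_{b<t}(-1)^b\operatorname{tr}\rho_b(Y)$.
3. The matrix entries of pairwise inequivalent, finite-dimensional, irreducible complex representations of a group are linearly independent functions.

By the second fact,

$$
\psi_G(X)=\sum_{b<t}(-1)^b\sum_{u,v=1}^{h_b}\rho_b(G)_{uv}\,\rho_b(X)_{vu}.
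$$

By the first and third facts, the $H$ functions of $G$ in this sum are linearly independent, and so are the $H$ functions of $X$. Hence the $\psi_G$ span a space of dimension exactly $H$.

**Operations.** The outputs are $M$ distinct nonzero functions, each bilinear in $(\alpha,\omega)$. None is an input or a constant, so each is the result of a separate operation. Every output also depends on every weight $W^{(a)}_{ij}$, since its derivative is the nonzero polynomial $T_{\mu+E_{ij}}$. Each of these $AN^2$ weights must therefore occur as an operand, which requires at least $AN^2/2$ operations.

For nonscalar operations we use the standard dimension argument (see Bürgisser et al., 1997). Suppose a program has $\ell$ of them. By induction, every value it computes is an affine function of the inputs plus a linear combination of these $\ell$ results. A linear combination of the outputs vanishes when $\alpha=0$ and when $\omega=0$, so it is affine only if it is zero. The outputs thus span a space of dimension $H$ modulo affine functions, and $\ell\ge H$. ∎

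### A.6 Proof of Theorem 5

Put $\Phi_U(X)=-\log\det(\mathrm{Id}-UX)$ and $\widetilde G=G-es^\top/Z$. The first equality in (3) and the matrix determinant lemma give

$$
\frac{Z(W+X)}{Z(W)}=\frac{\det(\mathrm{Id}-\widetilde GX)}{\det(\mathrm{Id}-GX)}.
$$

So $\log Z(W+X)=\log Z(W)+\Phi_G(X)-\Phi_{\widetilde G}(X)$. It suffices to compute the order-$m$ derivatives of $\Phi_U$ at zero for $U=G$ and $U=\widetilde G$.

The function

$$
f_U=\frac1m\sum_{i,j}X_{ij}\frac{\partial\Phi_U}{\partial X_{ij}}
$$

has the same homogeneous part of degree $m$ as $\Phi_U$. By (4), it has the form (2), with $U$ in place of $G$ and

$$
C_{I,J}=(-1)^{|I|+1}\,\frac{|I|}{m}\,\det U_{J,I}.
$$

Theorem 2 and Lemma 2 therefore apply to $f_U$.

The computation of minors and permanents in App. A.3 uses only one property of the matrix: its $(N,N)$ entry is nonzero. If $U=0$, then $\Phi_U=0$ and there is nothing to compute. Otherwise, permute rows and columns to bring a nonzero entry to position $(N,N)$. This only permutes the coordinates of $r$ and $c$ in $\Pi(r,c)$, which can be undone in $t^{O(1)}$ time per permanent. The table for $f_U$ is thus obtained within the bounds of Lemma 4.

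Run lines 2–13 of $\mathtt F_m$ on each of the two tables and subtract the resulting arrays. The bounds follow as in Theorem 3. ∎
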